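\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A monotone quantity for pruned outputs]{A monotone quantity in the
stability of pruned network outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the neural tangent kernel (NTK) model, full and pruned training are
described by the semigroups $e^{-tTT^{*}}$ and $e^{-tTPT^{*}}$. Jeong,
Jorgensen, Kwon, Song, and Tian bounded their difference on a task space over
a finite time interval. We give a shorter proof of their theorem: the squared
error divided by time, plus a multiple of the loss, is nonincreasing. This
follows from one differentiation and one completed square, with no use of
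Duhamel's formula, operator square roots, or the spectral theorem. It yields a
single inequality that implies both of their bounds. By changing the time
weight, we also find the optimal constant and treat time-dependent Jacobians.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

This note concerns the change in the output of a linearized network when some
of its parameter directions are frozen. Let $T:H\to K$ be the Jacobian, acting
from a Hilbert space of parameters to a Hilbert space of outputs, and let $P$
project onto the directions that are still trained. Under squared loss, the
full and pruned residuals follow the semigroups $S(t)=e^{-tG}$ and
$S_{P}(t)=e^{-tG_{P}}$, where $G=TT^{*}$ and $G_{P}=TPT^{*}$. Background on
this model may be found in \cite{JGH,COB}.

Jeong, Jorgensen, Kwon, Song, and Tian \cite{JJKST} compare the two semigroups
on a task space $M\subseteq K$. They assume the task-capture condition
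\[
\|(I-P)T^{*}u\|\le\epsilon\|T^{*}u\|
\]
on the closed $G$-invariant subspace $N$ generated by $M$. Their main
finite-time result, \cite[Theorem~3.1]{JJKST}, bounds the difference on
$[0,\tau]$ by the smaller of two terms, of orders $\epsilon\tau$ and
$\epsilon\sqrt{\tau}$. Their proof, the only earlier one known to us, starts
from Duhamel's formula and the contractivity of the semigroups. It reduces the
problem to the integral $\int_{0}^{t}\|G^{1/2}S(s)v\|\,ds$, which is then
estimated twice: by the functional calculus on $N$, and by the
Cauchy--Schwarz inequality in time.

We replace these steps with one observation. If $u(t)$ is the full residual
and $w(t)$ is the error caused by pruning, then
\[
\frac{\|w(t)\|^{2}}{t}+\frac{\epsilon^{2}\|G-G_{P}\|}{2}\,\|u(t)\|^{2}
\]
is nonincreasing. Both bounds can be read off from its initial value.

Several ingredients come from earlier work. We keep two identities used in
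\cite{JJKST}, namely the factorization of $G-G_{P}$ and the formula for the
derivative of $\|u\|^{2}$. Differentiating the squared distance between two
residuals, and dropping the term with a positive kernel, is the usual energy
method. Chizat, Oyallon, and Bach \cite[Theorem~2.3]{COB} apply it in the NTK
setting; see also the account in \cite[Section~3.1]{BL}. The function
$\|x\|^{2}/t$ is familiar from the Hopf--Lax formula
\cite[Section~3.3]{Evans}, and the inequality
$(\|x\|^{2}/t)'\le\|x'\|^{2}$ is a pointwise counterpart of Cauchy--Schwarz in
time. What we add is the use of this function on the pruning error itself.

Two other comparison theorems are close in form. Boix-Adser\`a and Littwin
\cite[Section~3.1]{BL} prove a bound for Gram semigroups which here reads
$\|S_{P}(t)-S(t)\|\le2\sqrt{t\|G-G_{P}\|}$. It is global and lacks the factor
$\epsilon$. Veseli\'c \cite{Ves} combines Duhamel's formula with energy
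identities to get a bound uniform in time. He requires the perturbation to be
controlled by both generators, which task capture does not imply
(Remark~\ref{rem:ves}).

Our main contribution is the proof of Theorem~\ref{thm:main}, which contains
\cite[Theorem~3.1]{JJKST} with its hypotheses and constants unchanged. The same
computation has two further consequences. First, an exponential time weight
gives the best constant for each horizon and each value of $\|G|_{N}\|$.
Second, a weight adapted to the pruning handles time-dependent Jacobians. The
attenuation/mixing, Ces\`aro, unbounded, and Euler estimates of \cite{JJKST}
are separate results, and we do not revisit them.

\subsection{Organization}

Section~\ref{sec:2} fixes the notation and the hypothesis.
Section~\ref{sec:3} contains the whole proof of the finite-time theorem.
Sections~\ref{sec:4} and \ref{sec:5}, on which that proof does not depend,
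give the optimal constant and the nonautonomous estimate. The Appendix works
out an example in which the optimal bound is attained.

\section{The fixed-kernel model and the task space}\label{sec:2}

We recall the setting of \cite{JJKST}. The Hilbert spaces $H$ and $K$ may be
real or complex, and of any dimension. The operator $T:H\to K$ is bounded, and
$P$ is an orthogonal projection on $H$. Write
\[
G:=TT^{*},\qquad G_{P}:=TPT^{*},\qquad Q:=G-G_{P}=T(I-P)T^{*},
\]
and let
\[
S(t):=e^{-tG},\qquad S_{P}(t):=e^{-tG_{P}}
\]
be given by the exponential series. Gradient flow for the loss
$\frac12\|v+Th\|^{2}$, started at $h=0$, has residual $v+Th(t)=S(t)v$. If $h$
is confined to the range of $P$, the residual is $S_{P}(t)v$ instead.

The task space is a closed subspace $M\subseteq K$ of initial residuals. Let
$N$ be any closed $G$-invariant subspace containing $M$, and put
\[
\lambda_{N}:=\|G|_{N}\|.
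\]
The choice made in \cite[Theorem~3.1]{JJKST} is the smallest one,
$N=\overline{\operatorname{span}}\{G^{n}v:v\in M,\ n\ge0\}$. The task-capture
hypothesis is that, for some $\epsilon\in[0,1)$,
\begin{equation}\label{eq:capture}
\|(I-P)T^{*}u\|\le\epsilon\|T^{*}u\|,\qquad u\in N.
\end{equation}
The space $N$ need not be invariant under $G_{P}$.

\section{Finite-time estimates from a monotone quantity}\label{sec:3}

We now prove the comparison theorem. Inequality \eqref{eq:JJKST} is the
conclusion of \cite[Theorem~3.1]{JJKST}.

\begin{thm}\label{thm:main}
Assume \eqref{eq:capture}. Then, for all $t\ge0$,
\begin{equation}\label{eq:main}
\bigl\|(S_{P}(t)-S(t))|_{M}\bigr\|^{2}
\le\epsilon^{2}\|Q\|\,\frac{t}{2}\bigl(1-e^{-2t\lambda_{N}}\bigr).
\end{equation}
In particular, for all $\tau>0$,
\begin{equation}\label{eq:JJKST}
\sup_{t\in[0,\tau]}\bigl\|(S_{P}(t)-S(t))|_{M}\bigr\|
\le\epsilon\min\Bigl\{\tau\sqrt{\|Q\|\lambda_{N}},\ \sqrt{\tau\|Q\|/2}\Bigr\}.
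\end{equation}
\end{thm}

\begin{proof}
Take a unit vector $v\in M$, and put
\[
c:=\epsilon^{2}\|Q\|,\qquad u(t):=S(t)v,\qquad w(t):=S_{P}(t)v-S(t)v.
\]
Then $u'=-Gu$ and $w'=Qu-G_{P}w$, and $u(t)\in N$ by the exponential series.
With $B:=T(I-P)$ we have $Q=BB^{*}$ and $\|B\|^{2}=\|Q\|$, so
\eqref{eq:capture} gives
\begin{equation}\label{eq:force}
\|Qu\|^{2}\le\|Q\|\,\|B^{*}u\|^{2}\le c\,\|T^{*}u\|^{2}
=-\frac{c}{2}\,\frac{d}{dt}\|u\|^{2}.
\end{equation}
For $t>0$, using first $G_{P}\ge0$ and then $\|Qu-w/t\|^{2}\ge0$,
\begin{equation}\label{eq:square}
\frac{d}{dt}\frac{\|w\|^{2}}{t}
\le2\re\Bigl\langle Qu,\frac{w}{t}\Bigr\rangle-\Bigl\|\frac{w}{t}\Bigr\|^{2}
\le\|Qu\|^{2}.
\end{equation}
Hence $\|w\|^{2}/t+\frac{c}{2}\|u\|^{2}$ is nonincreasing. It tends to $c/2$
as $t\downarrow0$, because $w(t)=O(t)$. Therefore
\[
\|w(t)\|^{2}\le\frac{ct}{2}\bigl(1-\|u(t)\|^{2}\bigr).
\]
Since $u(t)\in N$, we have $1=\|e^{tG}u(t)\|\le e^{t\lambda_{N}}\|u(t)\|$,
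and \eqref{eq:main} follows. The inequality $1-e^{-x}\le\min\{x,1\}$ then
gives \eqref{eq:JJKST}.
\end{proof}

\begin{rem}
The projection entered only through the facts $G_{P}\ge0$, $Q=BB^{*}$, and
$\|B^{*}u\|\le\epsilon\|T^{*}u\|$ on $N$. The proof therefore also covers the
soft pruning of \cite[Remark~3.2]{JJKST}, in which $P$ is replaced by an
operator $0\le A\le I$ and the hypothesis is stated for $B=T(I-A)^{1/2}$.
\end{rem}

\section{Refinement of the constant}\label{sec:4}

The denominator $t$ in \eqref{eq:square} can be replaced by any differentiable
weight $\rho(t)>0$. Positivity of $G_{P}$ then gives
\begin{equation}\label{eq:weight}
\frac{d}{dt}\frac{\|w\|^{2}}{\rho}
\le2\re\Bigl\langle Qu,\frac{w}{\rho}\Bigr\rangle
-\rho'\Bigl\|\frac{w}{\rho}\Bigr\|^{2}.
\end{equation}
We use this freedom to find the best constant. If $\lambda_{N}=0$, the two
semigroups agree on $M$ by \eqref{eq:main}, so suppose that $\lambda_{N}>0$.
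Let $\xi=1.256\ldots$ be the positive root of $e^{\xi}=1+2\xi$.

\begin{thm}\label{thm:sharp}
Assume \eqref{eq:capture}, let $\tau>0$, and put
$a:=\min\{\lambda_{N},\xi/\tau\}$. Then
\begin{equation}\label{eq:sharp}
\sup_{t\in[0,\tau]}\bigl\|(S_{P}(t)-S(t))|_{M}\bigr\|
\le\epsilon\sqrt{\|Q\|}\;\frac{1-e^{-a\tau}}{\sqrt{a}}.
\end{equation}
For any prescribed values of $\epsilon\in[0,1)$, $\tau>0$, and
$\lambda_{N}>0$, there is an example with $Q\ne0$ in which equality holds.
\end{thm}

\begin{proof}
Keep the notation of the preceding proof, and take
$\rho(t):=(1-e^{-at})/a$. Completing the square in \eqref{eq:weight} and
applying \eqref{eq:force}, we get
\[
\frac{d}{dt}\frac{\|w\|^{2}}{\rho}\le\frac{\|Qu\|^{2}}{\rho'}
\le c\,e^{at}\langle Ge^{-2tG}v,v\rangle.
\]
The right side is nonnegative, $\rho$ is increasing, and
$\|w\|^{2}/\rho\to0$ as $t\downarrow0$. Integration and the spectral theorem
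for $G|_{N}$ thus give, for $0\le t\le\tau$,
\begin{equation}\label{eq:g}
\|w(t)\|^{2}\le c\,\rho(\tau)\max_{0\le\lambda\le\lambda_{N}}g(\lambda),
\qquad g(\lambda):=\lambda\int_{0}^{\tau}e^{(a-2\lambda)s}\,ds.
\end{equation}

We claim that the maximum occurs at $\lambda=a$. Splitting $2\lambda$ as
$(2\lambda-a)+a$ shows that
\[
2g(\lambda)=1-e^{(a-2\lambda)\tau}+a\int_{0}^{\tau}e^{(a-2\lambda)s}\,ds,
\]
and so
\[
e^{(2\lambda-a)\tau}g'(\lambda)
=\tau-a\int_{0}^{\tau}s\,e^{(2\lambda-a)(\tau-s)}\,ds.
\]
The right side decreases with $\lambda$. Its value at $\lambda=a$ is
$(1+2a\tau-e^{a\tau})/a$, which is nonnegative since $0<a\tau\le\xi$. Hence
$g$ increases on $[0,a]$. If $a<\lambda_{N}$, then $a\tau=\xi$, this value is
zero, and $g$ decreases on $[a,\lambda_{N}]$. The claim follows.

Substituting $g(a)=1-e^{-a\tau}$ in \eqref{eq:g} proves \eqref{eq:sharp}. The
case of equality is constructed in Appendix~\ref{sec:example}.
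\end{proof}

\begin{rem}
For $\tau\lambda_{N}\ge\xi$, the right side of \eqref{eq:sharp} is
$\kappa\epsilon\sqrt{\tau\|Q\|}$, where
$\kappa=(1-e^{-\xi})/\sqrt{\xi}=0.638\ldots$. The corresponding constant in
\eqref{eq:JJKST} is $1/\sqrt2=0.707\ldots$.
\end{rem}

\section{Nonautonomous evolution and piecewise-frozen kernels}\label{sec:5}

Inequality \eqref{eq:weight} involves only one instant of time, so it remains
valid when the Jacobian and the projection vary. Let $T(t)$ and $P(t)$ be
norm-continuous on $[0,\tau]$, apart from finitely many jumps. Define $G(t)$,
$G_{P}(t)$, and $Q(t)$ from them as in Section~\ref{sec:2}. Given $v\in K$,
let $u$ and $u_{P}$ be the continuous, piecewise $C^{1}$ solutions of
\[
u'=-G(t)u,\qquad u_{P}'=-G_{P}(t)u_{P},\qquad u(0)=u_{P}(0)=v.
\]

\begin{thm}\label{thm:na}
Suppose that a piecewise continuous function $\epsilon(t)\ge0$ satisfies
\[
\|(I-P(t))T(t)^{*}u(t)\|\le\epsilon(t)\|T(t)^{*}u(t)\|,\qquad0\le t\le\tau.
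\]
Then, for $0\le t\le\tau$,
\begin{equation}\label{eq:na}
\|u_{P}(t)-u(t)\|^{2}
\le\frac{\|v\|^{2}-\|u(t)\|^{2}}{2}\int_{0}^{t}\epsilon(s)^{2}\|Q(s)\|\,ds.
\end{equation}
\end{thm}

\begin{proof}
Put $w:=u_{P}-u$, $c(t):=\epsilon(t)^{2}\|Q(t)\|$, and
$\rho(t):=\delta+\int_{0}^{t}c(s)\,ds$, where $\delta>0$. Away from the jumps,
\eqref{eq:weight} and \eqref{eq:force} give
\[
\frac{d}{dt}\frac{\|w\|^{2}}{\rho}
\le2\|T^{*}u\|\,\frac{\sqrt{c}\,\|w\|}{\rho}-\frac{c\,\|w\|^{2}}{\rho^{2}}
\le\|T^{*}u\|^{2}=-\frac12\,\frac{d}{dt}\|u\|^{2}.
\]
Integrate from $0$ to $t$, multiply by $\rho(t)$, and let $\delta\downarrow0$.
\end{proof}

\begin{rem}
Suppose that the data are constant on each interval of a partition. Write
$\Delta t_{k}$ for the length of the $k$th interval, and $\epsilon_{k}$,
$q_{k}$ for the values of $\epsilon$, $\|Q\|$ on it. For unit $v$, the estimate
of \cite[Theorem~8.4]{JJKST} adds up the local bounds \eqref{eq:JJKST}. With
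the square-root alternative on every interval, this gives $\sum_{k}b_{k}$,
where $b_{k}:=\epsilon_{k}\sqrt{\Delta t_{k}q_{k}/2}$. Inequality
\eqref{eq:na} gives $(\sum_{k}b_{k}^{2})^{1/2}$, which does not grow when an
interval is subdivided. The linear alternative in \cite{JJKST} can still be
smaller when the local spectral constants are small.
\end{rem}

\appendix

\section{A worked example with equality}\label{sec:example}

We finish the proof of Theorem~\ref{thm:sharp} and compare the bounds
numerically. Fix $\epsilon\in[0,1)$ and $\tau,\lambda>0$, and let
$a:=\min\{\lambda,\xi/\tau\}$. On $H=K=\mathbb{R}^{3}$, take
\[
T=\diag\bigl(\sqrt a,\sqrt a,\sqrt\lambda\bigr),\qquad
p=\epsilon e_{1}+\sqrt{1-\epsilon^{2}}\,e_{2},\qquad P=I-pp^{*}.
\]
Then $G=\diag(a,a,\lambda)$. The space
$M=N=\operatorname{span}\{e_{1},e_{3}\}$ is $G$-invariant, with
$\lambda_{N}=\lambda$. For $u=xe_{1}+ye_{3}$,
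\[
\|(I-P)T^{*}u\|=\epsilon\sqrt a\,|x|\le\epsilon\|T^{*}u\|,
\]
so \eqref{eq:capture} holds.

Since $Tp=\sqrt a\,p$, we have $Q=a\,pp^{*}$ and $\|Q\|=a$. The operators $G$
and $G_{P}$ agree on the invariant subspace $p^{\perp}$, whereas $Gp=ap$ and
$G_{P}p=0$. Consequently,
\[
S_{P}(t)-S(t)=(1-e^{-at})\,pp^{*},\qquad
\bigl\|(S_{P}(t)-S(t))|_{M}\bigr\|=\epsilon(1-e^{-at}).
\]
At $t=\tau$ this is the right side of \eqref{eq:sharp}, as required.

For $\lambda=1$ and $\tau\le1$ we have $a=1$. The table lists the error at
time $\tau$ and the bounds on it, as multiples of $\epsilon$.
\begin{center}
\begin{tabular}{c|c|c|c}
$\tau$ & exact value, and \eqref{eq:sharp} & from \eqref{eq:main}
 & from \eqref{eq:JJKST}\\
\hline
$1/4$ & $0.2212$ & $0.2218$ & $0.2500$\\
$1/2$ & $0.3935$ & $0.3975$ & $0.5000$\\
$1$   & $0.6321$ & $0.6575$ & $0.7071$
\end{tabular}
\end{center}

\begin{rem}\label{rem:ves}
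In our notation, the hypothesis of \cite[Theorem~1]{Ves} is a bound
$|\langle x,Qy\rangle|^{2}\le C\langle G_{P}x,x\rangle\langle Gy,y\rangle$
for $x$ on a pruned orbit and $y$ on a full orbit. In this example
$\langle p,Qe_{1}\rangle=a\epsilon$, while $G_{P}p=0$. Thus, for $\epsilon>0$,
task capture holds but no such constant $C$ exists for the orbits of $p$ and
$e_{1}\in M$.
\end{rem}

\end{document}
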